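# Can indirect observations be used at no cost?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample of size $m$ from an unknown distribution $G$ is supplemented by $n$ observations that have passed through a known kernel. The second sample lowers asymptotic variances. We ask whether it can be used without raising the mean squared error at any $G$. For distribution functions and cell probabilities, and kernels bounded below, the empirical estimate from the direct sample is admissible if and only if the kernel can confuse any $m-1$ values. Estimates that are never worse than it can attain, at each $G$, either the full information bound or no gain at all. In normal deconvolution each value of the empirical distribution function is admissible for all $m$ and $n$, any two values together are inadmissible for $m\ge3$, and the whole function has an efficient estimate that is never worse. A single value can be estimated efficiently with worst case relative excess risk $\pi$ if and only if $\log\log(1/\pi)=o(m+n)$.

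# 1 Introduction

Let $U$ have an unknown distribution $G$ on a measurable space $\mathcal U$. Given $U=u$, let $Y$ have a known distribution $K_u$ on a countably generated space $\mathcal Y$, with jointly measurable density $q(y|u)$ relative to a probability measure $\mu$. Write
$$Q_G=\int K_u\,dG(u),\qquad KV(u)=\int V\,dK_u .$$
The data are a direct sample $U_1,\dots,U_m$ from $G$ and an independent indirect sample $Y_1,\dots,Y_n$ from $Q_G$, where $m,n\ge1$ and $N=m+n$.

We estimate $\theta=\int h\,dG$, where $h$ is a bounded measurable map into a real separable Hilbert space $H$. The risk is $R(T,G)=E\|T-\theta\|^2$. The main examples are the indicator of a set, the vector of indicators of a finite partition, and $h(u)=1_{[u,\infty)}\in L_2(W)$ for a finite measure $W$ on the line. In the last case $\theta$ is the distribution function and the loss is $\int(T(t)-G(t))^2dW(t)$.

The model goes back to Ibragimov and Hasminskii (1983). Vardi and Zhang (1992) proved that maximum likelihood is efficient under multiplicative censoring, and van der Vaart (1994) treated other kernels under regularity conditions. Bickel and Ritov (1992) obtained efficiency for every kernel by reweighting the direct sample. Asymptotically, then, the estimate
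$$\bar h=\frac1m\sum_{i=1}^m h(U_i),$$
which discards the $Y$'s, is beaten whenever $E(h(U)|Y)$ is not constant.

These results hold $G$ fixed as $N\to\infty$. They do not say whether, at given $m$ and $n$, the gain at one $G$ has to be paid for at another. We ask whether $\bar h$ is inadmissible, whether an efficient estimate can dominate it, and how much must be lost when it cannot.

The closest finite sample result we know is that of Cohen and Kuo (1985), who showed that the empirical distribution function is admissible when there is no indirect sample. Brown (1988) and Yu (1989) study invariant losses. Graybill and Deal (1959) and Brown and Cohen (1974) use a second normal sample to improve uniformly on a normal mean. Recent work on combining complete and incomplete data, such as Li and Luedtke (2023) and Berrett (2024), concerns the efficiency bound. Mani et al. (2025) compute the exact risk of particular semi-supervised estimates and find that they can be worse than the labelled sample mean. None of these decides our questions, which concern all estimates and turn on the geometry of the kernel.

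Our improvements come from adding to $\bar h$ a small multiple of
$$(r+1)V(Y_1)-r\,KV(U_{r+1}), \tag{1.1}$$
where $V$ is chosen after looking at $U_1,\dots,U_r$. This is not a control variate, since its mean is not zero. Its coefficients are chosen so that $\theta$ cancels from the first order change in risk. A suitable $V$ exists when the kernel cannot confuse the first $r$ values, and we show that otherwise no improvement of any form is possible.

Section 2 states the results. Section 3 contains complements and open questions, and section 4 contains the proofs.

# 2 Main Results

Let $S$ be the closure of $h(\mathcal U)$. Two assumptions will be used.

A1: $S$ is compact, and a probability measure on $S$ is determined by its mean.

A2: $q(y|u)\ge q_0(y)>0$ for all $u,y$ and some measurable $q_0$.

A1 is clear for sets and partitions. For the distribution function, $S$ consists of indicators of nested half lines, and $s\mapsto\|s\|^2$ maps it homeomorphically onto a compact subset of the line. If $Z$ is a random element of $S$, the numbers $\langle EZ,s\rangle=E\min(\|Z\|^2,\|s\|^2)$, $s\in S$, determine the law of $\|Z\|^2$. So A1 holds here too.

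### *Admissibility*

Call distinct points $s_1,\dots,s_r\in S$ **confusable** if there are distributions $G_i^k$ on $\mathcal U$ such that, as $k\to\infty$,
$$\int\|h-s_i\|\,dG_i^k\to0,\qquad \|Q_{G_i^k}-Q_{G_1^k}\|_{TV}\to0,\qquad 1\le i\le r. \tag{2.1}$$
A single point is always confusable. For a partition of a finite $\mathcal U$, the values of $h$ on cells $B_1,\dots,B_r$ are confusable exactly when the convex hulls of the sets $\{K_u:u\in B_i\}$ have a common point.

**Theorem 1:** *Under A1 and A2, $\bar h$ is admissible if and only if every set of at most $m-1$ points of $S$ is confusable. The "only if" part does not need A2.*

The criterion does not involve $n$. If any number of indirect observations makes $\bar h$ inadmissible, then one does.

### *Efficiency without loss*

In asymptotic statements $m=m_N$ and $m/N\to\lambda\in(0,1)$. Let $f\in L_2(G;H)$ solve
$$\lambda f+KV_G=h,\qquad V_G=(1-\lambda)E(f(U)|Y).$$
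The solution exists and is unique because $f\mapsto K\,E(f(U)|Y)$ is a nonnegative self-adjoint operator. Put
$$L_N=\bar h+\frac1n\sum_jV_G(Y_j)-\frac1m\sum_iKV_G(U_i). \tag{2.2}$$
This is the linear statistic with the efficient influence function; see formula (2.6) of Bickel and Ritov (1992). We call $T_N$ **efficient** at $G$ if $NE\|T_N-L_N\|^2\to0$.

Call $G$ **informative** if $E(h(U)|Y)$ is not a.s. constant. By (4.5) below, $\bar h$ is efficient exactly at the uninformative $G$. Call $T$ **safe** if $R(T,G)\le R(\bar h,G)$ for all $G$. Finally, let $\mathcal G_+$ be the set of $G$ for which the support of the law of $h(U)$ contains a finite set that is not confusable.

**Theorem 2:**

(i) *Under A1 there are estimates $T_N$ that are safe for every $N$, and efficient at every $G\in\mathcal G_+$ and at every uninformative $G$.*

(ii) *Under A2, every safe estimate equals $\bar h$ almost surely under each $G\notin\mathcal G_+$.*

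**Corollary 1:** *Let $\mathcal U$ be an open interval contained in the support of $W$, and let $u\mapsto K_u$ be continuous in total variation. Then the distribution function has estimates that are safe for every $N$ and efficient at every $G$.*

This covers convolution with any density, and the multiplicative censoring model of Vardi and Zhang.

### *The price of efficiency*

Let $\pi(T)$ be the least $\pi\ge0$ such that $R(T,G)\le(1+\pi)R(\bar h,G)$ for all $G$. A positive sequence $\pi_N\to0$ is **attainable** if there are estimates $T_N$, efficient at every $G$, with $\pi(T_N)\le\pi_N$ for all $N$. For $h=1_B$ consider the following conditions.

B1: There is a bounded real $v$ such that $Kv(u)\ge Kv(u')$ for all $u\in B$, $u'\notin B$, with equality only if $K_u=K_{u'}$.

B2: One of $B$, $B^c$ contains a point $u_0$, and the other contains points $u_*,u_1,u_2,\dots$, not necessarily distinct, with $\|K_{u_k}-K_{u_0}\|_{TV}\to0$ and $0<\chi^2(K_{u_*},K_{u_0})<\infty$.

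B3: For some $G$ with $0<G(B)<1$, $Y$ is independent of $1_B(U)$ but not of $U$.

Geometrically, B1 and B2 say that the convex hulls of $\{K_u:u\in B\}$ and $\{K_u:u\notin B\}$ touch, and B3 says that they overlap.

**Theorem 3:**

(i) *For every kernel and every bounded $h$, $\pi_N$ is attainable if $\log(1/\pi_N)=o(N)$. For $h=1_B$ this condition is necessary under B3.*

(ii) *For $h=1_B$, the condition $\log\log(1/\pi_N)=o(N)$ is sufficient for attainability under B1 and necessary under B2.*

(iii) *Let $\mathcal U$ and $\mathcal Y$ be finite, $q>0$, $K_u$ not constant in $u$, and $\emptyset\ne B\ne\mathcal U$. Then exactly one of the following occurs: the two hulls are disjoint, and there are safe estimates efficient at every $G$; or B1 and B2 hold; or B3 holds.*

For finite kernels the price is therefore zero, doubly exponentially small, or exponentially small, with no intermediate case.

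**Corollary 2:** *Let $\mathcal U=\mathbb R$ and $K_u=\mathbf N(u,1)$.*

(i) *For every Borel set $B$ and all $m,n$, the direct sample frequency of $B$ is admissible.*

(ii) *If $W$ has at least two support points, the empirical distribution function is admissible if and only if $m\le2$.*

(iii) *For estimating $G(t)$ at one point, $\pi_N$ is attainable if and only if $\log\log(1/\pi_N)=o(N)$.*

Parts (i) and (ii) exhibit a Stein phenomenon with only two coordinates. By the theorem of Cohen and Kuo it disappears when the indirect sample is removed.

The proofs proceed in four steps.

1. We compute the effect of (1.1) on the risk (Lemma 4.1), and obtain $V$ by duality when the values are not confusable (Lemma 4.2).
2. We show that a safe estimate must equal $\bar h$ on samples whose values are confusable (Lemma 4.3).
3. We construct an efficient correction whose excess risk is exponentially small. It is switched on only when a small guaranteed gain covers that excess (Lemmas 4.4 and 4.5).
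4. Under B1 a telescoping sum supplies the guaranteed gain. Under B2 a quantitative form of step 2 gives the matching lower bound (Lemma 4.6).

# 3 Extensions, open problems

*Which critical sample sizes occur?*

Let $P_1,\dots,P_r$, $r\ge2$, be affinely independent positive distributions on $r$ points. Take $\mathcal U=\{(i,j):i\ne j\}$ and $K_{(i,j)}=P_j$, and partition $\mathcal U$ by the first coordinate. The hulls are the facets of a simplex. Any $r-1$ of them meet, but all $r$ do not. By Theorem 1 the cell frequencies are admissible exactly for $m\le r$.

This example is extremal. Suppose $\mathcal U$ is finite, $q>0$, and $Y$ takes $r$ values. By Helly's theorem, if any $r$ of the hulls meet then all do. So cell frequencies that are admissible for $m=r+1$ are admissible for every $m$.

*Continuous $G$*

For a half line, Corollary 2(i) remains true when $G$ is known to have a Lebesgue density. In Lemma 4.3 take the $G_i^k$ uniform on shrinking intervals on either side of the endpoint, and let the $F_i$ be the two conditional laws of a given $G$. That proof uses the risk only at mixtures of these distributions, and uses A2 only to bound $Q_{G_1^k}$ from below.

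*Symmetric estimates*

Our estimates depend on the order of the observations. Averaging over permutations within each sample removes this dependence. By Jensen's inequality it preserves both the risk bounds and efficiency.

*Open problems*

A1 fails for a real $h$ with more than two values, and we do not know the admissibility criterion in that case. Nor do we know it when A2 fails, apart from cases like Corollary 2 that can be localized. Theorem 2 is an existence result, built on a slowly growing sieve. Whether some simple likelihood based estimate is safe in the setting of Corollary 1 is open.

# 4 Lemmas and proofs for section 2

For a statistic $D$ write
$$\Delta(D)=R(\bar h+D,G)-R(\bar h,G)=E\{\|D\|^2+2\langle D,\bar h-\theta\rangle\}.$$
This is convex in $D$, and $\Delta(0)=0$. Variances and covariances of $H$ valued variables are formed with the inner product. Let $Z_r=r^{-1}\sum_{i\le r}h(U_i)$.

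**Lemma 4.1.** *Let $1\le r<m$, $\gamma>0$, and let $O\subset H$ be Borel. Suppose $V:\mathcal Y\to H$ satisfies $\|V\|\le1$ and*
$$\langle h(u)-z,KV(u)\rangle\ge\gamma\qquad(u\in\mathcal U,\ z\in O). \tag{4.1}$$
*Put*
$$D=\frac{\gamma}{9mr}\,1(Z_r\in O)\{(r+1)V(Y_1)-rKV(U_{r+1})\}.$$
*Then $\|D\|\le\gamma/(3m)$ and, for every $G$,*
$$\Delta(D)\le-\frac{\gamma^2}{9m^2}P(Z_r\in O).$$

**Proof.** The first bound follows from $2r+1\le3r$. Let $g=KV$, $U=U_{r+1}$ and $\bar g=Eg(U)=EV(Y_1)$. Condition on $U_1,\dots,U_r$, with $Z_r=z\in O$. The $U_i$ with $i>r+1$ contribute nothing to the cross term. The conditional mean of $m\langle\bar h-\theta,(r+1)V(Y_1)-rg(U)\rangle$ is therefore
$$
\begin{aligned}
E\langle r(z-\theta)+h(U)-\theta,\ (r+1)\bar g-rg(U)\rangle
&=r\langle z-\theta,\bar g\rangle-rE\langle h(U)-\theta,g(U)\rangle\\
&=-rE\langle h(U)-z,g(U)\rangle\le-r\gamma .
\end{aligned}
$$
Hence $2E\langle D,\bar h-\theta\rangle\le-2\gamma^2P(Z_r\in O)/(9m^2)$, while $E\|D\|^2\le\gamma^2P(Z_r\in O)/(9m^2)$. $\square$

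The next lemma is a vector version of the Kraft–Le Cam criterion for testing between convex hulls (Kraft, 1955).

**Lemma 4.2.** *Assume A1, and let $z$ be the average of points $s_1,\dots,s_r$ that are not confusable. Then (4.1) holds for some open ball $O$ centered at $z$, some $V$ with $\|V\|\le1$, and some $0<\gamma\le\operatorname{diam}S$.*

**Proof.** Let $d=\inf_GE\|E(h(U)|Y)-z\|$. We first show that $d>0$. Suppose the expectation tends to $0$ along a sequence $G^k$.

By A1 the mean is a continuous injection on the weakly compact set of probability measures on $S$, so its inverse is continuous. Apply this to the conditional law of $h(U)$ given $Y$. For every continuous real $\phi$ on $S$ we get
$$E_k\Big|E_k(\phi(h(U))|Y)-\frac1r\sum_i\phi(s_i)\Big|\to0. \tag{4.2}$$
Choose continuous $\phi_i:S\to[0,1]$ with $\phi_i(s_j)=1(i=j)$, and let $dG_i^k$ be proportional to $\phi_i(h)\,dG^k$. By (4.2),
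$$\frac{dQ_{G_i^k}}{dQ_{G^k}}=\frac{E_k(\phi_i(h)|Y)}{E_k\phi_i(h)}\to1\quad\text{in }L_1(Q_{G^k}).$$
Taking $\phi(s)=\phi_i(s)\|s-s_i\|$ in (4.2) gives $\int\|h-s_i\|\,dG_i^k\to0$. Thus (2.1) holds, a contradiction.

The set of $V$ with $\|V(y)\|\le1$ a.e. is convex and weakly compact in $L_2(\mu;H)$. The function
$$\int\langle h-z,KV\rangle\,dG=\int\Big\langle V(y),\int(h(u)-z)q(y|u)\,dG(u)\Big\rangle d\mu(y)$$
is affine in each of $V$ and $G$. It is weakly continuous in $V$ on this set, because the inner integral is in $L_1(\mu;H)$. Its maximum over $V$ is $E\|E(h(U)|Y)-z\|$.

By the minimax theorem (Fan, 1953), $\max_V\inf_G=\inf_G\max_V=d$. So some $V$ has $\langle h(u)-z,KV(u)\rangle\ge d$ for all $u$. Take $\gamma=d/2$ and let $O$ have radius $d/2$. $\square$

The following argument is a limiting form of the stepwise Bayes method (Hsuan, 1979; Brown, 1981), with Haldane's improper prior. The added feature is that the sample of interest is embedded, with vanishing weight, in a model where the $Y$'s carry no information.

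**Lemma 4.3.** *Assume A2. Let $s_1,\dots,s_r$ be confusable, and let $F_i$ be a distribution concentrated on $\{h=s_i\}$. If $T$ is safe, then $T=\bar h$ a.s. under $r^{-1}\sum F_i$. In particular, if the distinct values among $h(u_1),\dots,h(u_m)$ are confusable, then $T(u_1,\dots,u_m,\cdot)=\bar h$ a.e. $\mu^n$.*

**Proof.** Project $T$ on a closed ball containing $S$ in its interior. The projection is safe, and it equals $\bar h$ only where $T$ does. We may therefore assume that $D=T-\bar h$ is bounded.

Take $G_i^k$ from (2.1) and put $P_k=Q_{G_1^k}$. For a probability vector $\alpha$ and $0<p<1$, consider
$$G^k_{\alpha,p}=\sum_i\alpha_i\{(1-p)G_i^k+pF_i\}.$$
Label each direct observation by the one of these $2r$ components from which it is drawn. For a label sequence $a$, let $x_i(a)$ count the labels with index $i$, let $j(a)$ count the labels of type $F$, and put $I(a)=\{i:x_i(a)>0\}$. Let $\nu_a^k$ be the law of the direct sample given $a$. It does not depend on $\alpha$ or $p$.

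Pass to a subsequence along which, for every $a$, the limits
$$e_a=\lim_k\iint\|D\|^2d\nu_a^k\,dP_k^n,\qquad b_a=\lim_k\iint D\,d\nu_a^k\,dP_k^n$$
exist, the second weakly in $H$. We claim that every $e_a$ is zero.

Put $Q'=\sum\alpha_iQ_{F_i}$. Under $G^k_{\alpha,p}$ the law of the indirect sample is within $o(1)$ in total variation of $\{(1-p)P_k+pQ'\}^n$. This measure is within $np$ of $P_k^n$. It is also contiguous to $P_k^n$, since $Q'\ll q_0\mu\le P_k$ and $n$ is fixed. Moreover, given $a$,
$$\bar h-\theta\to\sum_i(x_i(a)/m-\alpha_i)s_i\quad\text{in probability}.$$
It follows that $E\{\|D\|^2+2\langle D,\bar h-\theta\rangle\mid a\}$ tends to $0$ if $e_a=0$. In all cases its lower limit is at least $w_a(\alpha)-Cp$, where $C$ is a constant and
$$w_a(\alpha)=e_a+2\sum_i(x_i(a)/m-\alpha_i)\langle b_a,s_i\rangle .$$

Suppose some $e_a>0$. Choose $I$ minimal among the sets $I(a)$ with $e_a>0$. Among sequences with $I(a)=I$ and $e_a>0$, let $\mathcal A$ consist of those for which $j(a)$ takes its least value $j_0$.

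Take $\alpha$ supported on $I$ in the inequality $\Delta(D)\le0$. Let $k\to\infty$, divide by $p^{j_0}$, and let $p\to0$. This gives
$$\sum_{a\in\mathcal A}w_a(\alpha)\prod_{i\in I}\alpha_i^{x_i(a)}\le0. \tag{4.3}$$
If $I$ is a singleton, then $w_a=e_a$ and (4.3) is false. Otherwise integrate (4.3) against $\prod_{i\in I}\alpha_i^{-1}d\alpha$. The integrals are finite because $x_i(a)\ge1$ on $I$. The Dirichlet law with parameters $x_i(a)$ has means $x_i(a)/m$, so the terms in $b_a$ vanish. What remains is a positive combination of the $e_a$, $a\in\mathcal A$, again a contradiction. The claim follows.

If all labels in $a$ are of type $F$, then $\nu_a^k=\nu_a$ does not depend on $k$. Since $P_k\ge q_0\mu$, $e_a=0$ gives $D=0$ a.e. $\nu_a\times\mu^n$. This is the first assertion. For the second, let $F_i$ be uniform on the sample points at which $h=s_i$. $\square$

**Proof of Theorem 1.** Suppose $s_1,\dots,s_r$ are not confusable and $r\le m-1$. Lemmas 4.2 and 4.1 give a safe estimate that is strictly better than $\bar h$ whenever $P(Z_r\in O)>0$. This happens when $G$ is uniform on $r$ points whose $h$ values are close enough to the $s_i$.

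Conversely, suppose all sets of at most $m-1$ points are confusable, and let $T$ be safe. We show that
$$T(u_1,\dots,u_m,\cdot)=\bar h\quad\text{a.e. }\mu^n,\ \text{for every }(u_1,\dots,u_m). \tag{4.4}$$
Lemma 4.3 gives this unless the $h(u_i)$ are all distinct. In that case let $G$ be uniform on $u_1,\dots,u_m$. On samples from $G$ with a repeated point, $T=\bar h$ a.s. On the other samples $\bar h=\theta$, so safety forces $T=\theta$ a.s. Since $Q_G$ is equivalent to $\mu$, this proves (4.4). By Fubini's theorem $T$ and $\bar h$ have the same risk at every $G$. $\square$

We turn to efficiency. For $V\in L_2(Q_G;H)$ define the Hilbert seminorm
$$|V|^2=\lambda^{-1}\operatorname{Var}KV(U)+(1-\lambda)^{-1}\operatorname{Var}V(Y).$$
The inner product of $V$ and $V_G$ is
$$\lambda^{-1}\operatorname{Cov}(KV,h-\lambda f)+\operatorname{Cov}(KV,f)=\lambda^{-1}\operatorname{Cov}(KV,h).$$
Hence
$$\Phi(V)\equiv|V|^2-2\lambda^{-1}\operatorname{Cov}(KV,h)=|V-V_G|^2-|V_G|^2. \tag{4.5}$$
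Thus $|V_G|>0$ exactly when $G$ is informative. Also $NE\|L_N-\bar h\|^2\to|V_G|^2$.

The next lemma uses standard devices: sample splitting, as in Klaassen (1987), and the variational form of the bound, as in Berrett (2024). We need them with an excess risk that is uniformly exponentially small.

**Lemma 4.4.** *Let $\ell=\ell_N\to\infty$ with $\ell=o(N)$. For large $N$ there is a function $C_N$ of $U_{\ell+1},\dots,U_m,Y_2,\dots,Y_n$ such that, for every $G$,*
$$EC_N=0,\qquad\Delta(C_N)\le e^{-\ell},$$
*and $\bar h+C_N$ is efficient at $G$.*

**Proof.** Let $b=\lceil(\ell N)^{1/2}\rceil$. Set aside $U_{\ell+1},\dots,U_{\ell+2b}$ as $b$ pilot pairs. With $m'=m-\ell-2b$ and $n'=n-1$, put
$$C(V)=\frac1{n'}\sum_{j\ge2}V(Y_j)-\frac1{m'}\sum_{i>\ell+2b}KV(U_i).$$
This has mean zero, and
$$\Phi_N(V)\equiv N\Delta(C(V))=\frac N{m'}\operatorname{Var}KV+\frac N{n'}\operatorname{Var}V-\frac{2N}m\operatorname{Cov}(KV,h).$$
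Since $m'/N\to\lambda$, there are $\epsilon_N\to0$ such that, for all $V$,
$$|\Phi_N(V)-\Phi(V)|\le\epsilon_N(1+|V|^2). \tag{4.6}$$

Let $V_0=0,V_1,V_2,\dots$ enumerate the simple functions built from a countable generating algebra of $\mathcal Y$ and a countable dense subset of $H$. They are dense in every $L_2(Q_G;H)$.

Each $\Phi_N(V_j)$ is the mean of a known function of two independent direct observations $U,U'$, and this function is bounded uniformly in large $N$. For example,
$$\operatorname{Var}V=\tfrac12E\iint\|V(y)-V(y')\|^2K_U(dy)K_{U'}(dy').$$
Let $\hat\Phi_N(V_j)$ be the corresponding average over the pilot pairs, with $\hat\Phi_N(V_0)=0$. Let $\mathcal E$ be the event that $|\hat\Phi_N(V_j)-\Phi_N(V_j)|\le1/J$ for all $j\le J$.

Hoeffding's inequality gives $P(\mathcal E^c)\le2Je^{-c_Jb}$, with $c_J>0$ free of $G$ and $N$. Since $b/\ell\to\infty$, we can let $J=J_N\to\infty$ so slowly that
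$$P(\mathcal E^c)\,\{1+\max_{j\le J}|\Phi_N(V_j)|\}\le e^{-\ell}\quad\text{for all }G. \tag{4.7}$$
Let $\hat V$ minimize $\hat\Phi_N(V_j)+J^{-1}1(j\ne0)$ over $j\le J$, and set $C_N=C(\hat V)$. On $\mathcal E$,
$$\Phi_N(\hat V)\le0\quad\text{and}\quad\Phi_N(\hat V)\le\min_{j\le J}\Phi_N(V_j)+2/J. \tag{4.8}$$
Conditioning on the pilot shows that $EC_N=0$ and $N\Delta(C_N)=E\Phi_N(\hat V)$. By (4.7) and (4.8) the latter is at most $e^{-\ell}$.

The same two displays give $\limsup E\Phi_N(\hat V)\le\inf_j\Phi(V_j)=-|V_G|^2$. By (4.5) and (4.6),
$$E|\hat V-V_G|^2\le E\Phi_N(\hat V)+|V_G|^2+\epsilon_N\{1+2|V_G|^2+2E|\hat V-V_G|^2\}.$$
So $E|\hat V-V_G|^2\to0$, and therefore $NE\|C_N-C(V_G)\|^2\to0$. Finally $NE\|\bar h+C(V_G)-L_N\|^2\to0$, because $m'/m\to1$ and $n'/n\to1$. $\square$

**Lemma 4.5.** *Let the statistic $D_N$ and the event $\Gamma_N$ depend only on $U_1,\dots,U_\ell,Y_1$, with $m\|D_N\|$ uniformly bounded. Put $T_N=\bar h+D_N+1(\Gamma_N)C_N$. Then*
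$$R(T_N,G)-R(\bar h,G)\le\Delta(D_N)+e^{-\ell}P(\Gamma_N). \tag{4.9}$$
*Moreover $T_N$ is efficient at $G$ if $P(\Gamma_N)\to1$ or if $G$ is uninformative.*

**Proof.** $C_N$ has mean zero and is independent of $U_1,\dots,U_\ell,Y_1$. So the left side of (4.9) equals $\Delta(D_N)+P(\Gamma_N)\Delta(C_N)$. Next, $N\|D_N\|^2\to0$ uniformly, and
$$NE\|1(\Gamma_N^c)C_N\|^2=P(\Gamma_N^c)\{|V_G|^2+o(1)\}.$$
This tends to $0$ in both cases. $\square$

In the constructions below we take $T_N=\bar h$ for the finitely many $N$ that are not large enough.

**Proof of Theorem 2.** (i) Apply Lemma 4.2 to every finite set that is not confusable. As $H$ is separable, we can extract countably many quadruples $(r_j,O_j,V_j,\gamma_j)$, $j\ge1$, satisfying (4.1) and with the following property. The average of any $r$ points that are not confusable lies in some $O_j$ with $r_j=r$.

Let $D^{(j)}$ be the corresponding statistic of Lemma 4.1, and put $c_j=P(Z_{r_j}\in O_j)$. Take $\ell=\lfloor N^{1/2}\rfloor$ and
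$$\mathcal J_N=\Big\{j:\ r_j<\ell,\ \frac{2^{-j}\gamma_j^2}{9m^2}\ge\ell e^{-\ell}\Big\},\qquad D_N=\sum_{j\in\mathcal J_N}2^{-j}D^{(j)}.$$
Then $m\|D_N\|\le\operatorname{diam}S$. By convexity and Lemma 4.1,
$$\Delta(D_N)\le-\ell e^{-\ell}\sum_{j\in\mathcal J_N}c_j .$$

For each $j\in\mathcal J_N$, cut $U_1,\dots,U_\ell$ into $\lfloor\ell/r_j\rfloor$ consecutive blocks of length $r_j$. Let $\Gamma_N$ be the event that, for some such $j$, the mean of $h$ over one of these blocks lies in $O_j$. Then $P(\Gamma_N)\le\ell\sum_{j\in\mathcal J_N}c_j$, so $T_N$ is safe by (4.9).

If $G\in\mathcal G_+$, then some $c_j$ is positive. That $j$ belongs to $\mathcal J_N$ for all large $N$, so $P(\Gamma_N)\to1$. Lemma 4.5 now gives efficiency.

(ii) If $G\notin\mathcal G_+$, the distinct values among the $h(U_i)$ are a.s. confusable. Apply Lemma 4.3 and Fubini's theorem. $\square$

**Proof of Corollary 1.** If $K_U$ is a.s. constant, $G$ is uninformative. Otherwise there are $u,u'$ with $K_u\ne K_{u'}$ such that $h(u)$ and $h(u')$ lie in the support of the law of $h(U)$.

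Since $W$ charges every subinterval of $\mathcal U$, $\int\|h-h(u)\|\,dG^k\to0$ forces $G^k\to\delta_u$ weakly, and hence $Q_{G^k}\to K_u$ in total variation. The same holds for $u'$. So the two values are not confusable, $G\in\mathcal G_+$, and Theorem 2(i) applies. $\square$

**Proof of Theorem 3(i).** For sufficiency take $\ell=\lceil\log(2N^4/\pi_N)\rceil$ and $D_N=0$. Let $\Gamma_N$ be the event that $\|h(U_i)-h(U_1)\|\ge1/N$ for some $i\le\ell$. By Markov's inequality,
$$P(\Gamma_N)\le2\ell N^2\operatorname{Var}h(U)\le2N^4R(\bar h,G).$$
So (4.9) gives $\pi(T_N)\le\pi_N$. Also $P(\Gamma_N)\to1$ unless $h(U)$ is degenerate, in which case $G$ is uninformative.

For necessity, let $G_0$ and $G_1$ be the conditional laws on $B^c$ and $B$ of the distribution in B3. Then $Q_{G_0}=Q_{G_1}=P$, say. Let $D=T_N-\bar h$ and $x=m\bar h$. Under $G_\theta=(1-\theta)G_0+\theta G_1$, the conditional law of the data given $x$ is free of $\theta$.

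Put $e_x=E(D^2|x)$. The inequality $\Delta(D)\le\pi_N\theta(1-\theta)/m$ at $\theta=0$ and $\theta=1$ gives $e_0=e_m=0$. Divide the inequality by $\theta(1-\theta)$ and integrate over $(0,1)$. The cross terms vanish as in Lemma 4.3, leaving
$$\sum_{x=1}^{m-1}\frac m{x(m-x)}\,e_x\le\frac{\pi_N}m .$$
Hence every $e_x\le\pi_N$, and $E_{G_{1/2}}D^2\le\pi_N$.

By B3 there is a set $A$ for which $\phi(u)=K_u(A)-P(A)$ is not a.s. zero under one of $G_0,G_1$, say $G_1$. For $0<t<1$ define
$$dG_*=\tfrac12dG_0+\tfrac12(1+t\phi)\,dG_1.$$
This is a probability distribution. It is informative, since the conditional probabilities of $Y\in A$ given $U\in B$ and given $U\notin B$ differ by $t\int\phi^2dG_1>0$.

The likelihood ratio of the data under $G_*$ relative to $G_{1/2}$ is at most $(1+t)^N$. Efficiency at $G_*$ therefore gives, for some $c>0$ and all large $N$,
$$c/N\le E_{G_*}D^2\le(1+t)^N\pi_N .$$
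Since $t$ is arbitrary, $\log(1/\pi_N)=o(N)$. $\square$

**Proof of sufficiency in Theorem 3(ii).** We may assume $0\le v\le1$ in B1. Put $g=Kv$ and
$$\xi_i=\{h(U_{2i-1})-h(U_{2i})\}\{g(U_{2i-1})-g(U_{2i})\}.$$
The $\xi_i$ are independent and lie in $[0,1]$. Their mean is $c=2\operatorname{Cov}(h,g)\le2\theta(1-\theta)$. By the equality clause of B1, $c=0$ implies that $G$ is uninformative.

Choose an integer $k=o(N)$, $k\ge1$, with $2^{-2^k}\le\pi_N$. Choose an even $\ell\ge N^{1/2}$ with $k=o(\ell)$ and $\ell=o(N)$. For $0\le j\le k$ let $d_j=2^{-2-2^{k-j}}$. Then $d_k=1/8$ and $4d_j^2=d_{j-1}\le d_j/2$. Set
$$b=\sum_{j=1}^kd_j\,\xi_1\cdots\xi_j,\qquad D_N=\frac bm\{v(Y_1)-g(U_{2k+1})\}.$$
Conditioning on $U_1,\dots,U_{2k}$ gives $m^2\Delta(D_N)\le Eb^2-cEb$. Also
$$b^2\le2\sum_{j=1}^kd_j\,\xi_1\cdots\xi_j\sum_{i=1}^jd_i\le\sum_{j=1}^kd_{j-1}\,\xi_1\cdots\xi_j .$$
The loss from each term of $b$ is thus paid for by the gain from the preceding term:
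$$m^2\Delta(D_N)\le\sum_{j=1}^k(d_{j-1}c^j-d_jc^{j+1})=d_0c-c^{k+1}/8. \tag{4.10}$$

Let $\Gamma_N=\{\sum_{i\le\ell/2}\xi_i\ge k+1\}$. For $c>0$, convexity gives $Ec^{-\xi_i}\le2$, so Markov's inequality gives $P(\Gamma_N)\le2^{\ell/2}c^{k+1}$. This bound also holds when $c=0$.

For large $N$ we have $2^{\ell/2}e^{-\ell}\le1/(8m^2)$. Then (4.9) and (4.10) yield
$$R(T_N,G)-R(\bar h,G)\le d_0c/m^2\le\pi_NR(\bar h,G).$$
If $c>0$ then $P(\Gamma_N)\to1$, because $k=o(\ell)$. By Lemma 4.5, $T_N$ is efficient at every $G$. $\square$

**Lemma 4.6.** *Assume B2 and fix $0<t<1/2$. Suppose $T_N$ is efficient at $G_*=(1-t)\delta_{u_0}+t\delta_{u_*}$. Then for large $N$, with $\kappa=\lceil4tN\rceil$,*
$$\pi(T_N)>\frac1{24N}\,N^{-4\kappa\,4^{\kappa}}.$$

**Proof.** By symmetry let $u_0\notin B$. Write $P=K_{u_0}$, $P_*=K_{u_*}$, $\chi^2=\chi^2(P_*,P)$ and $\pi=\pi(T_N)$, which we may take to be finite. Let $D$ be $T_N-\bar h$ truncated to $[-1,1]$. Truncation does not increase the loss. Let $\Lambda_s$ be the density of $\{(1-s)P+sP_*\}^n$ relative to $P^n$, so that
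$$\Lambda_s\ge(1-s)^n,\qquad\int(\Lambda_s-1)^2dP^n=(1+s^2\chi^2)^n-1. \tag{4.11}$$

*Step 1: a limiting risk inequality.* Consider the distributions
$$(1-\theta)\delta_{u_0}+\theta(1-p)\delta_{u_k}+\theta p\,\delta_{u_*},$$
and label the three atoms $0,1,*$. For $a\in\{0,1,*\}^m$, let $x=x(a)$ count the nonzero labels and let $j=j(a)$ count the labels $*$.

Evaluating $D$ at the direct sample given by $a$ yields a function of the $Y$'s. Keep $N$ fixed. Along a subsequence of $k$ these functions have weak\* limits $D_a$ in $L_\infty(P^n)$. If $a$ has no label $1$, the function does not depend on $k$. By B2 and weak lower semicontinuity of the quadratic term, for all $\theta,p\in[0,1]$,
$$\sum_a\theta^x(1-\theta)^{m-x}p^j(1-p)^{x-j}\int\Big\{D_a^2+2D_a\Big(\frac xm-\theta\Big)\Big\}\Lambda_{\theta p}\,dP^n\le\frac{\pi\theta(1-\theta)}m. \tag{4.12}$$
Taking $\theta=0$, and then $\theta=1$ with $p=1/2$, shows that $D_a=0$ when $x$ is $0$ or $m$. Omit these $a$ from now on.

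*Step 2: a functional inequality.* Put
$$\beta_a=\int_0^1\theta^{x-1}(1-\theta)^{m-x-1}d\theta,\qquad d_a=\|D_a\|_{L_2(P^n)}\le1,$$
$$M_1(p)=\sum_a\beta_a\,p^{j}d_a,\qquad M_2(p)=\sum_a\beta_a\,p^{j}d_a^2 .$$
Divide (4.12) by $\theta(1-\theta)$ and integrate over $\theta$. Since the beta mean is $x/m$, we may replace $\Lambda_{\theta p}$ by $\Lambda_{\theta p}-1$ in the cross term.

Let $p\le1/(2N)$ and $N\ge32\chi^2$. Then (4.11) gives $(1-p)^{x-j}\Lambda_{\theta p}\ge1/2$ and $\|\Lambda_{\theta p}-1\|_2\le(2N)^{1/2}\chi p$. Hence
$$M_2(p)\le Np\,M_1(p)+2\pi. \tag{4.13}$$
Since $\binom mx\beta_a=m/\{x(m-x)\}\le2$,
$$\sum_a\beta_aN^{-j}\le2\sum_{x=1}^{m-1}(1+1/N)^x\le6N.$$
By the Cauchy–Schwarz inequality, $M_1(p)^2\le6N\,M_2(Np^2)$.

Write $M(\tau)=M_1(\tau/N)$. Combining the last bound with (4.13), for large $N$ and $\tau\le N^{-2}$ we obtain
$$M(\tau)\le6N,\qquad M(\tau)^2\le\tfrac12\tau\,M(\tau^2)+12N\pi. \tag{4.14}$$

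*Step 3: a starting value.* $G_*$ is informative, so under it $N^{1/2}D$ has a nondegenerate normal limit. Also $x\le2tm$ with probability tending to one. For large $N$, therefore,
$$\frac1N\le\sum_{a\in\{0,*\}^m,\ x\le2tm}t^x(1-t)^{m-x}\int|D_a|\,\Lambda_t\,dP^n .$$
Here $t^x(1-t)^{m-x}\le\binom mx^{-1}\le N\beta_a$. By (4.11) the integral is at most $(1+\chi^2)^{N/2}d_a$. Since $j=x\le2tN$ in this sum, for large $N$
$$M(N^{-2})=M_1(N^{-3})\ge N^{-6tN-2}(1+\chi^2)^{-N/2}\ge N^{-2\kappa}. \tag{4.15}$$

*Step 4: iteration.* Let $\tau_i=N^{-2\cdot2^i}$. If the lemma fails, then $24N\pi\le\tau_{2\kappa}^{2\kappa}$. We show that this implies
$$M(\tau_i)\ge\tau_i^{\kappa-i/2},\qquad0\le i\le2\kappa+1.$$
The case $i=0$ is (4.15). Suppose the bound holds for some $i\le2\kappa$. Then $M(\tau_i)^2\ge\tau_i^{2\kappa-i}\ge24N\pi$, so (4.14) gives
$$M(\tau_{i+1})\ge\tau_i^{2\kappa-i-1}=\tau_{i+1}^{\kappa-(i+1)/2}.$$
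At $i=2\kappa+1$ we reach $M(\tau_i)\ge1/\tau_{2\kappa}\ge N^2$. This contradicts $M\le6N$. $\square$

**Proof of necessity in Theorem 3(ii).** Lemma 4.6 gives $\limsup N^{-1}\log\log(1/\pi_N)\le4t\log4$ for every $t\in(0,1/2)$. $\square$

**Proof of Theorem 3(iii).** If the hulls are disjoint, then $0$ and $1$ are not confusable. Every $G$ with $0<G(B)<1$ lies in $\mathcal G_+$, the other $G$ are uninformative, and Theorem 2(i) applies.

Suppose the hulls share a point $P$ and B3 fails. Take distributions on $B$ and on $B^c$ that both produce $P$. Under their average, $Y$ is independent of $1_B(U)$, and hence of $U$. So $K_a=K_b=P$ for some $a\notin B$ and $b\in B$. Pick $u_*$ with $K_{u_*}\ne P$. Let $u_0$ be whichever of $a,b$ lies on the opposite side from $u_*$, and let every $u_k$ be the other one. This gives B2.

For B1, consider the vectors $w_u=(2\cdot1_B(u)-1)(K_u-P)$, for those $u$ with $K_u\ne P$. Suppose $\sum c_uw_u=0$ with $c_u\ge0$ and $0<\sum c_u<1$. Put mass $c_u$ at each such $u$, and complete the masses on $B^c$ and on $B$ to probability distributions by adding mass at $a$ and $b$. The two distributions produce the same law of $Y$, and their average satisfies B3, a contradiction.

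So $0$ is not in the convex hull of the $w_u$, and some $v$ has $\int v\,dw_u>0$ for all of them. This is B1. The three cases exclude one another by parts (i) and (ii). $\square$

**Proof of Corollary 2.** A safe estimate remains safe when $\mathcal U$ is reduced to $[-L,L]$, where A2 holds. If $B$ and $B^c$ both meet $[-L,L]$, then by connectedness their traces on it have a common closure point. So $0$ and $1$ are confusable. Thus the criterion of Theorem 1 holds on $[-L,L]$ in case (i), and also in case (ii) when $m\le2$. Every sample lies in some $[-L,L]$, so (4.4) holds on the whole line. Admissibility follows.

Now let $s<t$ be support points of $W$, and put $\eta=(t-s)/3$. Suppose $h(U)$ tends in mean to $h(s-\eta)$ under $G_1^k$, and to $h(t+\eta)$ under $G_2^k$. Then $G_1^k(-\infty,s+\eta)\to1$ and $G_2^k(t-\eta,\infty)\to1$. The two probabilities of the event $Y>(s+t)/2$ therefore stay apart. These two values are not confusable, and Theorem 1 gives inadmissibility for $m\ge3$.

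For (iii), let $B=(-\infty,t]$. Then B1 holds with $v=1_B$, because $Kv$ is strictly decreasing. B2 holds with $u_0=t$, $u_k=t+1/k$ and $u_*=t+1$. Apply Theorem 3(ii). $\square$
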